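# Efficient estimation in a stable Cox–Ingersoll–Ross model from low frequency observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a subcritical stable Cox–Ingersoll–Ross model of index $1<\alpha<2$, observed at the times $0,1,\dots,n$. Li and Ma estimated its drift at the rates $n^{(\alpha-1)/\alpha}$ and $n^{(\alpha-1)/\alpha^2}$. We show that the drift, the volatility and the index can be estimated jointly at the faster rate $\sqrt n$, by estimators in closed form. The model is proved to be locally asymptotically normal, with finite and nonsingular Fisher information, at every parameter value. The maximum likelihood estimator and a one-step estimator attain the local minimax bound, so that neither their rate nor their asymptotic covariance can be improved. We also derive the limit law of the conditional least squares estimators for all $1<\alpha<2$.

## 1. Introduction

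The model of Cox et al. (1985) is a standard description of a positive, mean-reverting quantity such as an interest rate. Jumps and heavy tails are obtained by replacing its Brownian noise with a stable one. Let $\{Z_t\}$ be the spectrally positive stable Lévy process with $\mathbf E e^{-\lambda Z_t}=e^{t\lambda^\alpha/\alpha}$. The *stable Cox–Ingersoll–Ross model* (SCIR-model) is the nonnegative solution of
$$dX_t=(a-bX_t)\,dt+\sigma X_{t-}^{1/\alpha}\,dZ_t, \tag{1.1}$$
where $\theta=(a,b,\sigma,\alpha)$ belongs to $\Theta=(0,\infty)^3\times(1,2)$. Strong existence and pathwise uniqueness are due to Fu and Li (2010). The solution is a *continuous-state branching process with immigration* (CBI-process).

Estimation of the classical model from low frequency data was studied by Overbeck and Rydén (1997). For (1.1), Li and Ma (2015) introduced *conditional least squares estimators* (CLSEs) and weighted CLSEs of $(a,b)$. They proved that the weighted estimators converge at rate $n^{(\alpha-1)/\alpha}$ to a stable limit. For the CLSEs they obtained the rate $n^{(\alpha-1)/\alpha^2}$ when $\alpha<(1+\sqrt5)/2$, and the arXiv version of their paper poses the remaining range as an open problem. Their estimator of $\sigma$ needs high frequency data and a known $\alpha$. Barczy et al. (2021) proved a related least squares theorem for Galton–Watson processes with heavy-tailed immigration.

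Later asymptotic results for the SCIR-model concern other sampling schemes. Yang (2017) treated small noise, and Barczy et al. (2019) treated continuous observation in the presence of a Brownian term. Bayraktar and Clément (2025) estimated all four parameters from high frequency data, using a stable approximation of the transition law that requires a vanishing time step. A numerical likelihood method for stable branching processes is developed in arXiv:2512.13841. To our knowledge, the rate $n^{(\alpha-1)/\alpha}$ has remained the best one proved for the drift of (1.1) at a fixed time step.

We observe $X_0,X_1,\dots,X_n$, where $X_0$ has an arbitrary law. Any other fixed step reduces to this one by a change of time scale. Put $\gamma=e^{-b}$ and $\rho=a(1-\gamma)/b$. Then
$$\varepsilon_k=X_k-\gamma X_{k-1}-\rho \tag{1.2}$$
is a martingale difference. The CLSEs $(\hat\gamma_n,\hat\rho_n)$ minimize $\sum\varepsilon_k^2$, and they give $\hat b_n=-\log\hat\gamma_n$ and $\hat a_n=\hat b_n\hat\rho_n/(1-\hat\gamma_n)$. Unmarked sums run over $1\le k\le n$.

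Our first estimator is built from the ratios
$$Q_\lambda=\frac{\sum e^{-\lambda X_k}}{\sum X_ke^{-\lambda X_k}}\quad(\lambda=1,2,4),\qquad Q_*=\frac{\sum e^{-X_k}}{\sum X_{k-1}e^{-X_k}}.$$
Define $\tilde\theta_n=(\tilde a_n,\tilde b_n,\tilde\sigma_n,\tilde\alpha_n)$ by
$$\tilde\alpha_n=1+\log_2\frac{Q_4-Q_2}{Q_2-Q_1},\qquad B_n=\frac{Q_2-Q_1}{2^{\tilde\alpha_n-1}-1},\qquad A_n=Q_1-B_n, \tag{1.3}$$
$$\tilde b_n=\frac1{\tilde\alpha_n-1}\log\frac{1-A_n/Q_1}{1-A_n/Q_*},\qquad \tilde a_n=\frac{\tilde b_n}{A_n},\qquad \tilde\sigma_n=(\tilde\alpha_n\tilde a_nB_n)^{1/\tilde\alpha_n}. \tag{1.4}$$

Next, let $p_\theta(x,y)$ be the density of $X_1$ given $X_0=x$, and set
$$\ell_n(\theta)=\sum\log p_\theta(X_{k-1},X_k),\qquad D_k(\theta)=\nabla\log p_\theta(X_{k-1},X_k),\qquad J_n(\theta)=\sum D_k(\theta)D_k(\theta)^\top.$$
The *one-step estimator* is
$$\theta_n^*=\tilde\theta_n+J_n(\tilde\theta_n)^{-1}\nabla\ell_n(\tilde\theta_n). \tag{1.5}$$
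Whenever (1.3)–(1.5) are undefined or lead outside $\Theta$, the estimator is set equal to a fixed point of $\Theta$. For a compact set $K\subset\Theta$, the *maximum likelihood estimator* (MLE) $\theta_n^K$ is any measurable maximizer of $\ell_n$ over $K$.

Our main results, Theorems 5.1–5.3, determine the best possible accuracy in this problem. For every $\theta\in\Theta$, the three estimators are asymptotically normal at rate $\sqrt n$. The last two have the inverse Fisher information as their limiting covariance, and no estimator does better in the local minimax sense. The gain over least squares is a power of $n$ for every $\alpha<2$. At $\alpha=3/2$, for example, the earlier rates are $n^{1/3}$ and $n^{2/9}$, and both exponents tend to zero as $\alpha\downarrow1$. The estimators $\tilde\theta_n$ and $\theta_n^*$ need no prior information on any parameter.

Theorem 5.4 complements these results with the limit law of the CLSEs for all $1<\alpha<2$, which answers the open problem mentioned above. We have compared it only with the arXiv version of Li and Ma (2015), and we make no claim of priority for this complement relative to the journal version.

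The main difficulty is that $p_\theta$ is not explicit and has no useful lower bound at hand, so the score cannot be estimated directly. We prove only upper bounds for $p_\theta$ and two of its derivatives in $\theta$. The inequality of Glaeser (1963) for nonnegative functions then controls the score. The bounds are integrable under the heavy-tailed stationary law because $3(1-1/\alpha)<\alpha$.

Several of the tools have precedents. Bobkov et al. (2014) bound Fisher information through characteristic functions, and Chazal et al. (2018) study the smoothness of CBI semigroups in time and space. Estimation of affine processes through their transforms goes back at least to Singleton (2001). The consistency argument for the MLE is that of Wald (1949), and the one-step construction is Le Cam's. In the proof of Theorem 5.4 we truncate on the regressor alone, an idea close to that of Barczy et al. (2021).

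Section 2 contains the density estimates, and Section 3 deduces local asymptotic normality. The partial sums behind the CLSEs are treated in Section 4. The limit theorems for all the estimators are given in Section 5.

**Notation.** We write $\beta=\alpha-1$ and $c=\sigma^\alpha/\alpha$. The symbol $\nabla$ is the gradient in $\theta$, $\partial_\theta^j$ is the derivative with multi-index $j$, and $|\cdot|$ is the Euclidean or operator norm. The letter $C$ denotes a positive constant that may change from line to line. Numbered statements of Li and Ma (2015) refer to arXiv:1301.3243.

## 2. CBI-processes and transition densities

This section bounds the transition density and its derivatives in $\theta$, with explicit dependence on the starting point. We first recall some known facts from Section 2 of Li and Ma (2015).

The SCIR-model has branching mechanism $b\lambda+c\lambda^\alpha$ and immigration rate $a$. That is,
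$$\mathbf E_\theta(e^{-\lambda X_1}\mid X_0=x)=\exp\{-xv_1(\lambda)-w(\lambda)\},\qquad w(\lambda)=a\int_0^1v_t(\lambda)\,dt, \tag{2.1}$$
where $\partial_tv_t=-bv_t-cv_t^\alpha$ and $v_0=\lambda$. The solution of this equation is
$$v_t(\lambda)=e^{-bt}\lambda(1+\kappa_t\lambda^\beta)^{-1/\beta},\qquad \kappa_t=\frac cb(1-e^{-\beta bt}). \tag{2.2}$$
By analytic continuation, (2.1) holds for $\operatorname{Re}\lambda\ge0$ with principal branches.

By Theorems 2.5–2.7 and Proposition 3.12 of the same paper, there is a unique stationary law $\mu$. It has mean $a/b$ and satisfies
$$\int e^{-\lambda x}\mu(dx)=\exp\Big\{-\int_0^\lambda\frac{a\,dz}{b+cz^\beta}\Big\},\qquad \mu(x,\infty)\sim Cx^{-\alpha}\quad(x\to\infty). \tag{2.3}$$
The law of $X_t$ converges to $\mu$ in total variation from every starting point, and the stationary process is strongly mixing at a geometric rate.

Put
$$m=\gamma x+\rho,\qquad s=(1+x)^{1/\alpha},\qquad \Lambda_t(\xi)=-i\xi e^{-bt}-v_t(-i\xi).$$
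Given $X_0=x$, the characteristic function of $X_1$ is $\exp\{i\xi m+\Phi(\xi)\}$, where
$$\Phi(\xi)=x\Lambda_1(\xi)+a\int_0^1\Lambda_t(\xi)\,dt.$$

**Lemma 2.1.** *Let $K\subset\Theta$ be compact. There are $C,\delta>0$ such that, for $\theta\in K$, $x\ge0$, $\xi\ne0$, $\eta\in\mathbb R$, $|j|\le2$ and $0\le l\le2$,*
$$|\partial_\theta^j\partial_\xi^l\Phi(\xi)|\le C(1+x)|\xi|^{\alpha-l}(1+|\log|\xi||)^{|j|}, \tag{2.4}$$
$$|\exp\Phi(\eta/s)|\le C\exp\{-|\eta|^\delta/C\}. \tag{2.5}$$

*Proof.* With $\lambda=-i\xi$ we have $\Lambda_t=e^{-bt}\lambda F(\zeta,\beta)$, where
$$F(\zeta,\beta)=1-(1+e^\zeta)^{-1/\beta},\qquad \zeta=\log\kappa_t+\beta\log\lambda .$$
As a function of $z=e^\zeta$, each partial derivative of $F$ in $(\zeta,\beta)$, including $F$ itself, is analytic near $0$, vanishes at $0$, and is bounded on $\operatorname{Re}z\ge0$. Hence it is bounded by $C|z|\le C|\xi|^\beta$.

The function $\kappa_t/t$ is smooth and positive on $[0,1]\times\Theta$. So the $\theta$-derivatives of $\zeta$ are $O(1+|\log|\xi||)$, uniformly in $t\in(0,1]$. Also $\xi\partial_\xi\zeta=\beta$. The chain rule now gives (2.4).

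For (2.5) it is enough to consider $\xi=\eta/s>0$. Let $u=\kappa_t\xi^\beta$ and write $1+ue^{-i\pi\beta/2}=Me^{-i\phi}$. Then $0\le\phi\le\pi\beta/2$, $M\le1+u$ and $M\sin\phi=u\sin(\pi\beta/2)$. Since $\sin(\phi/\beta)\ge\sin\phi$,
$$-\operatorname{Re}\Lambda_t(\xi)=e^{-bt}\xi M^{-1/\beta}\sin(\phi/\beta)\ge C^{-1}\xi u(1+u)^{-1-1/\beta}. \tag{2.6}$$
Note that $u$ is comparable to $t\xi^\beta$.

If $\xi\le1$, then (2.6) gives $-\operatorname{Re}\Phi(\xi)\ge C^{-1}(1+x)\xi^\alpha=C^{-1}\eta^\alpha$.

If $\xi\ge1$, the right side of (2.6) is at least $C^{-1}$ for $t=1$, and at least $C^{-1}\xi$ for $\xi^{-\beta}/2\le t\le\xi^{-\beta}$. Thus $-\operatorname{Re}\Phi(\xi)\ge C^{-1}(x+\xi^{2-\alpha})$. Moreover,
$$x+\xi^{2-\alpha}\ge\tfrac12(s^\alpha+\xi^{2-\alpha})\ge s^{\alpha/2}\xi^{1-\alpha/2}\ge\eta^{1-\alpha/2}.$$
So (2.5) holds with $\delta=\min_K(1-\alpha/2)$. ∎

**Proposition 2.2.** *The transition law has a density $p_\theta(x,y)$ that is continuous in $y$ and twice continuously differentiable in $\theta$. For $\theta$ in a compact set $K\subset\Theta$ and $|j|\le2$,*
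$$|\partial_\theta^jp_\theta(x,y)|\le C(1+x)^{|j|(1-1/\alpha)}\frac{s}{s^2+(y-m)^2},\qquad x\ge0,\ y\in\mathbb R. \tag{2.7}$$

*Proof.* By Lemma 2.1, the Fourier inversion formula holds and may be differentiated twice in $\theta$ under the integral sign. This proves the first assertion. We differentiate first and substitute $\xi=\eta/s$ afterwards, obtaining
$$\partial_\theta^jp_\theta(x,y)=\frac1{2\pi s}\int_{\mathbb R}e^{-i\eta(y-m)/s}h_j(\eta)\,d\eta .$$
Here, with $\psi(\eta)=\Phi(\eta/s)$ and $f_j(\eta)=i\eta s^{-1}\partial_\theta^jm+(\partial_\theta^j\Phi)(\eta/s)$,
$$h_0=e^\psi,\qquad h_j=f_je^\psi,\qquad h_{j+j'}=(f_{j+j'}+f_jf_{j'})e^\psi\qquad(|j|=|j'|=1).$$

Let $N=(1+x)^{1-1/\alpha}\ge1$. Then $s^{-1}|\partial_\theta^jm|\le CN$ and $(1+\log s)^2\le CN$. Since $s^\alpha=1+x$, (2.4) yields
$$|\psi^{(l)}(\eta)|\le C|\eta|^{\alpha-l},\qquad \big|\partial_\eta^l[(\partial_\theta^j\Phi)(\eta/s)]\big|\le CN|\eta|^{\alpha-l}(1+|\log|\eta||)^2 .$$
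Put $\epsilon=\frac12\min_K\beta$. It follows that each of the functions $g=\psi$ and $g=f_j/N$ is continuously differentiable on $\mathbb R$, and
$$|g|+|g'|\le C(1+|\eta|)^2,\qquad |g''|\le C(1+|\eta|^{\epsilon-1})\quad(\eta\ne0).$$
The singularity at zero is integrable. Hence $h_j'$ is absolutely continuous, and (2.5) gives $\int(|h_j|+|h_j''|)\,d\eta\le CN^{|j|}$. Two integrations by parts prove (2.7). ∎

The next fact is an instance of a theorem of Sharpe (1969). We include a short proof.

**Proposition 2.3.** *For every $\theta\in\Theta$ and $x\ge0$, we have $p_\theta(x,y)>0$ if and only if $y>0$.*

*Proof.* The exponent in (2.1) is linear in $(x,a)$, so the transition law is infinitely divisible on $[0,\infty)$. It has no drift, because the exponent is $o(\lambda)$ as $\lambda\to\infty$. Its Lévy measure is infinite, because the law has no atom. Such a law has support $[0,\infty)$; see Sato (1999, Theorem 24.10).

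Let $g$ be the transition density corresponding to $(x/2,a/2)$. It is continuous, so $\{g>0\}$ is open and dense in $(0,\infty)$. Two open dense subsets of $(0,y)$ intersect. Therefore $p_\theta(x,y)=\int_0^yg(u)g(y-u)\,du>0$ for $y>0$. For $y\le0$ the density vanishes by continuity. ∎

From now on, $\mathbf E$ denotes expectation for the stationary process with the true parameter $\theta_0$. The following lemma transfers limit theorems to an arbitrary initial law.

**Lemma 2.4.** *Let $X_0$ have any law, and let $f_k=f(X_{k-1},X_k)$ for a measurable function $f$.*

*(i) If $\mathbf E|f_1|<\infty$, then $n^{-1}\sum f_k\to\mathbf Ef_1$ and $n^{-1}\max_{k\le n}|f_k|\to0$ almost surely.*

*(ii) Let $d_n\to\infty$ and $e_n$ be constants. If $d_n^{-1}(\sum f_k-e_n)$ converges in distribution for the stationary process, then it has the same limit for the given initial law. The same holds jointly for finitely many such sums.*

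*Proof.* By Proposition 2.3, both $\mu$ and the law of $X_1$ are equivalent to Lebesgue measure on $(0,\infty)$. So the law of $(X_k)_{k\ge1}$ is absolutely continuous with respect to the stationary one, and (i) follows from the ergodic theorem.

For (ii), the first $l$ summands are negligible for each fixed $l$. The law of $(X_{l+k})_{k\ge0}$ tends to the stationary law in total variation as $l\to\infty$. ∎

## 3. Likelihood ratios and Fisher information

We now turn the upper bounds of Section 2 into an expansion of the likelihood. Write
$$R_k(\theta)=\frac{p_\theta(X_{k-1},X_k)}{p_{\theta_0}(X_{k-1},X_k)},\qquad D_k=D_k(\theta_0)=\nabla R_k(\theta_0),\qquad \Delta_n=n^{-1/2}\sum D_k .$$
By Propositions 2.2 and 2.3, $R_k$ is almost surely positive and twice continuously differentiable on $\Theta$.

**Lemma 3.1.** *For every compact $K\subset\Theta$ we have $\mathbf E\sup_KR_1<\infty$. Moreover, there is $r>0$ such that*
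$$W_k=\sup_{|\theta-\theta_0|\le2r}\big(R_k(\theta)+|\nabla R_k(\theta)|+|\nabla^2R_k(\theta)|\big)$$
*satisfies $\mathbf EW_1<\infty$ and*
$$|\nabla R_k(\theta)|^2\le CR_k(\theta)W_k,\qquad|\theta-\theta_0|\le r. \tag{3.1}$$

*Proof.* Let $q=\max_K(1-1/\alpha)$, and choose $C_1$ with $m\le C_1(1+x)$ on $K$. For $0<y\le2C_1(1+x)$, the fraction in (2.7) is at most $1/s\le(1+x)^{q-1}$. For larger $y$ it is at most $4(1+x)/y^2$. Thus
$$\int_0^\infty\sup_{\theta\in K}|\partial_\theta^jp_\theta(x,y)|\,dy\le C(1+x)^{(|j|+1)q},\qquad|j|\le2. \tag{3.2}$$
The $\mu$-integral of the left side equals $\mathbf E\sup_K|\partial_\theta^jR_1|$. For $j=0$ it is finite, since $q<1/2$.

Next, $\alpha_0^2-3\alpha_0+3>0$, which means $3(1-1/\alpha_0)<\alpha_0$. So $3q<\alpha_0$ when $K$ is a small enough ball around $\theta_0$. The tail estimate in (2.3) then gives $\mathbf EW_1<\infty$.

Finally, let $|\theta-\theta_0|\le r$, let $e$ be a unit vector and let $0<t\le r$. By Taylor's formula,
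$$0\le R_k(\theta-te)\le R_k(\theta)-te^\top\nabla R_k(\theta)+t^2W_k/2 .$$
The choice $t=r(R_k(\theta)/W_k)^{1/2}$ gives (3.1). ∎

**Proposition 3.2.** *The Fisher information $I=\mathbf E(D_1D_1^\top)$ is finite and positive definite, and $\Delta_n\xrightarrow{d}\mathcal N(0,I)$. In addition, $\mathbf E\nabla^2R_1(\theta_0)=0$, and $\mathbf E\sqrt{R_1(\theta)}<1$ for $\theta\ne\theta_0$.*

*Proof.* By (3.1), $|D_1|^2\le CW_1$, so $I$ is finite. By (3.2), the identity $\int p_\theta(x,y)\,dy=1$ can be differentiated twice. Hence $\{D_k\}$ is a martingale difference sequence and $\mathbf E\nabla^2R_1(\theta_0)=0$. The central limit theorem for stationary ergodic martingale differences (Billingsley, 1961) and Lemma 2.4 give the limit of $\Delta_n$.

By (2.2), as $\lambda\downarrow0$,
$$-\log\frac{v_1(\lambda)}\lambda=b+\frac1\beta\log(1+\kappa_1\lambda^\beta)=b+\frac{\kappa_1}\beta\lambda^\beta+O(\lambda^{2\beta}). \tag{3.3}$$
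Suppose that $\mathbf E\sqrt{R_1(\theta)}=1$. By the equality case of the Cauchy–Schwarz inequality, $p_\theta(x,\cdot)=p_{\theta_0}(x,\cdot)$ for $\mu$-almost every $x$. Using two such values of $x$ in (2.1), we see that $\theta$ and $\theta_0$ give the same functions $v_1$ and $w$. By (3.3), $v_1$ determines $b,\beta,\kappa_1$, and hence $\sigma$. Then $w$ determines $a$, so $\theta=\theta_0$.

Now suppose that $h^\top Ih=0$, and let $\partial_h$ be the derivative at $\theta_0$ in the direction $h$. For $\mu$-almost every $x$, the function $\partial_hp_\theta(x,\cdot)$ vanishes almost everywhere. Integrating it against $e^{-\lambda y}$ gives $x\,\partial_hv_1(\lambda)+\partial_hw(\lambda)=0$ for all $\lambda>0$. Thus $\partial_hv_1=\partial_hw=0$. Differentiating the middle expression in (3.3), we get
$$0=\partial_hb+\frac{\kappa_1}\beta(\partial_h\beta)\lambda^\beta\log\lambda+\partial_h\Big(\frac{\kappa_1}\beta\Big)\lambda^\beta+O(\lambda^{2\beta}|\log\lambda|).$$
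Letting $\lambda\downarrow0$ shows successively that $\partial_hb=\partial_h\beta=\partial_h\kappa_1=0$, and so $\partial_h\sigma=0$. Then $0=\partial_hw=(\partial_ha)w/a$. Therefore $h=0$. ∎

**Lemma 3.3.** *For every $H>0$, almost surely,*
$$\sup_{|\theta-\theta_0|\le H/\sqrt n}\Big(|n^{-1}\nabla^2\ell_n(\theta)+I|+|n^{-1}J_n(\theta)-I|\Big)\to0 .$$

*Proof.* By (3.1), $|\nabla\sqrt{R_k}|\le C\sqrt{W_k}$ on the ball of radius $r$. Hence, for large $n$ and $|\theta-\theta_0|\le H/\sqrt n$,
$$|\sqrt{R_k(\theta)}-1|\le CH(W_k/n)^{1/2}.$$
By Lemma 2.4, $\max_{k\le n}W_k/n\to0$. So almost surely, for all large $n$, we have $R_k(\theta)\ge1/2$ for all $k\le n$ and all such $\theta$.

Let $G_k(\theta)$ stand for either of the matrices
$$D_k(\theta)D_k(\theta)^\top,\qquad -\nabla D_k(\theta)=D_k(\theta)D_k(\theta)^\top-\nabla^2R_k(\theta)/R_k(\theta).$$
In both cases $\mathbf EG_1(\theta_0)=I$, by Proposition 3.2. By (3.1), there is a constant $C_2$ such that $|G_k(\theta)|\le C_2W_k$ whenever $|\theta-\theta_0|\le r$ and $R_k(\theta)\ge1/2$. Put
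$$\omega_k(\delta)=\min\Big\{2C_2W_k,\ \sup_{|\theta-\theta_0|\le\delta}|G_k(\theta)-G_k(\theta_0)|\Big\}.$$
For each $0<\delta<r$, Lemma 2.4 now gives, almost surely,
$$\limsup_{n\to\infty}\sup_{|\theta-\theta_0|\le H/\sqrt n}\Big|n^{-1}\sum G_k(\theta)-I\Big|\le\mathbf E\omega_1(\delta).$$
The right side tends to zero as $\delta\downarrow0$, by dominated convergence. ∎

**Lemma 3.4.** *There are $\delta,\iota>0$ such that almost surely, for all large $n$,*
$$\ell_n(\theta_0+u)-\ell_n(\theta_0)\le\sqrt n\,u^\top\Delta_n-\iota n|u|^2\qquad\text{for all }|u|\le\delta .$$

*Proof.* For $\delta\le r$ put
$$\omega_k'(\delta)=\sup_{|\theta-\theta_0|\le\delta}\Big(|\nabla^2R_k(\theta)-\nabla^2R_k(\theta_0)|+|\nabla\sqrt{R_k}(\theta)-\nabla\sqrt{R_k}(\theta_0)|^2\Big).$$
By (3.1), $\omega_k'(\delta)\le CW_k$. So $\mathbf E\omega_1'(\delta)\to0$ as $\delta\downarrow0$. For $|u|\le\delta$, Taylor's formula and the inequality $(x+y)^2\ge x^2/2-y^2$ give
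$$R_k(\theta_0+u)-1\le u^\top D_k+\tfrac12u^\top\nabla^2R_k(\theta_0)u+\tfrac12|u|^2\omega_k'(\delta),$$
$$\big(\sqrt{R_k(\theta_0+u)}-1\big)^2\ge\tfrac18(u^\top D_k)^2-|u|^2\omega_k'(\delta).$$
We combine these with
$$\log R\le2(\sqrt R-1)=(R-1)-(\sqrt R-1)^2 . \tag{3.4}$$
Let $16\iota$ be the least eigenvalue of $I$. Summing over $k$ and using Lemma 2.4 and Proposition 3.2, we obtain
$$\ell_n(\theta_0+u)-\ell_n(\theta_0)\le\sqrt n\,u^\top\Delta_n-n|u|^2\big(2\iota-\tfrac32\mathbf E\omega_1'(\delta)+o(1)\big).$$
The term $o(1)$ does not depend on $u$ and tends to zero almost surely. It remains to choose $\delta$ small. ∎

**Theorem 3.5.** *The model is locally asymptotically normal at every $\theta_0\in\Theta$. More precisely, $\Delta_n\xrightarrow{d}\mathcal N(0,I)$ with $I$ positive definite, and for every $H>0$, almost surely,*
$$\sup_{|h|\le H}\Big|\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)-h^\top\Delta_n+\tfrac12h^\top Ih\Big|\to0 .$$

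*Proof.* Apply Taylor's formula, Proposition 3.2 and Lemma 3.3. ∎

## 4. Point processes and partial sums

This section is needed only for the CLSEs. The process is taken to be stationary, and the true parameters are written without subscripts. Let $a_n=n^{1/\alpha}$ and $c_n=a_n^{1+1/\alpha}$. Let $V$ be a random variable distributed as
$$\sigma\Big(\frac{e^{-b}-e^{-\alpha b}}{(\alpha-1)b}\Big)^{1/\alpha}Z_1 .$$

We use two results of Li and Ma (2015), both valid for all $1<\alpha<2$. By their Proposition 2.9,
$$\mathbf E(|\varepsilon_1|^r\mid X_0)\le C(1+X_0)^{r/\alpha},\qquad 1<r<\alpha. \tag{4.1}$$
Their Theorem 4.9 concerns the point process $\Pi_n$ with atoms $c_n^{-1}(X_{k-1}^{1+1/\alpha},X_{k-1}\varepsilon_k)$, $1\le k\le n$. It states that $\Pi_n$ converges in distribution, for the vague topology on $[-\infty,\infty]^2\setminus\{0\}$, to a point process $\Pi$ with
$$-\log\mathbf Ee^{-\Pi(f)}=\frac{a\sigma^\alpha}{\alpha^2b^2\Gamma(-\alpha)}\int_0^\infty(1-g(y))\prod_{j\ge1}g(\gamma^jy)\,\frac{dy}{y^{\alpha+1}} . \tag{4.2}$$
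Here $f\ge0$ is continuous with compact support, and $g(y)=\mathbf E\exp\{-f(y^{1+1/\alpha}(1,V))\}$.

Let $\{Y_i\}$ be the points of a Poisson process on $(0,\infty)$, independent of $V$, with intensity $\tau y^{-\alpha-1}dy$, where
$$\tau=\frac{a\sigma^\alpha(1-\gamma^\alpha)}{\alpha^2b^2\Gamma(-\alpha)} .$$
Since $\alpha<2$, the following variables are almost surely finite and positive:
$$S=\frac1{1-\gamma^2}\sum_iY_i^2,\qquad T=\frac1{1-\gamma^{\alpha+1}}\sum_iY_i^{\alpha+1}. \tag{4.3}$$

**Lemma 4.1.** *Let $\{V_{ij}\}$ be independent copies of $V$, independent of $\{Y_i\}$. Then $\Pi$ has the law of the point process with atoms $(\gamma^jY_i)^{1+1/\alpha}(1,V_{ij})$, $i\ge1$, $j\ge0$.*

*Proof.* Put $G(y)=\prod_{j\ge0}g(\gamma^jy)$. The negative logarithm of the Laplace functional of the stated process is $\tau\int(1-G(y))y^{-\alpha-1}dy$. This is finite: $f$ vanishes near the origin and $\mathbf P(|V|>t)=O(t^{-\alpha})$, so $1-G(y)=O(y^{\alpha+1})$ as $y\downarrow0$.

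The integrand in (4.2) equals $[(1-G(y))-(1-G(\gamma y))]y^{-\alpha-1}$. A change of variable in the second term produces the factor $1-\gamma^\alpha$, so the two functionals agree. ∎

**Theorem 4.2.** *For every $1<\alpha<2$,*
$$\Big(a_n^{-2}\sum X_{k-1}^2,\ \ a_n^{-\alpha-1}\sum X_{k-1}^{\alpha+1},\ \ c_n^{-1}\sum X_{k-1}\varepsilon_k\Big)\xrightarrow{d}(S,T,T^{1/\alpha}V).$$
*Moreover, $\sum\varepsilon_k=O_P(n^{1/r})$ for every $1<r<\alpha$.*

*Proof.* Fix $z>0$ and first keep only the terms with $X_{k-1}>za_n$. The resulting vector is the $\Pi_n$-integral of
$$(x_1^{2\alpha/(\alpha+1)},\,x_1^\alpha,\,x_2)\,1_{\{x_1>z^{1+1/\alpha}\}}.$$
The set in the indicator is relatively compact. Almost surely, $\Pi$ has no atom at infinity and none on the line $x_1=z^{1+1/\alpha}$. The continuous mapping theorem therefore applies.

By Lemma 4.1, the first two coordinates of the limit are the sums $S(z)$ and $T(z)$ of $(\gamma^jY_i)^2$ and $(\gamma^jY_i)^{\alpha+1}$ over the finitely many pairs with $\gamma^jY_i>z$. Given $\{Y_i\}$, the third coordinate is distributed as $T(z)^{1/\alpha}V$, because $V$ is strictly stable. As $z\downarrow0$, the vector $(S(z),T(z),T(z)^{1/\alpha}V)$ converges almost surely to $(S,T,T^{1/\alpha}V)$.

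It remains to bound the discarded terms. By (2.3), for $q>\alpha$ and $za_n\ge1$,
$$n\,\mathbf E[(1+X_0)^q;\ X_0\le za_n]\le Cz^{q-\alpha}a_n^q . \tag{4.4}$$
The choices $q=2$ and $q=\alpha+1$ show that the discarded parts of the first two coordinates have means at most $Cz^{2-\alpha}$ and $Cz$.

The discarded part of the third sum is a martingale, since the truncation involves only $X_{k-1}$. Choose $r$ with $\max\{1,\alpha^2/(\alpha+1)\}<r<\alpha$, and put $q=r(1+1/\alpha)$. Then $q>\alpha$ and $a_n^q=c_n^r$. The inequality of von Bahr and Esseen (1965) states that $\mathbf E|\sum M_k|^r\le2\sum\mathbf E|M_k|^r$ for martingale differences $M_k$ and $1\le r\le2$. With (4.1) and (4.4), it gives
$$\mathbf E\Big|c_n^{-1}\sum X_{k-1}\varepsilon_k1_{\{X_{k-1}\le za_n\}}\Big|^r\le Cz^{q-\alpha}.$$
Letting $n\to\infty$ and then $z\downarrow0$ proves the convergence. The same inequality gives $\mathbf E|\sum\varepsilon_k|^r\le Cn$ for every $1<r<\alpha$. ∎

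## 5. Asymptotics of the estimators

We can now prove the limit theorems for the estimators of Section 1. Throughout, the true value $\theta_0=(a,b,\sigma,\alpha)$ is any point of $\Theta$, and the law of $X_0$ is arbitrary.

**Theorem 5.1.** *The estimator $\tilde\theta_n$ defined by (1.3) and (1.4) is strongly consistent, and $\sqrt n(\tilde\theta_n-\theta_0)$ converges in distribution to a centered Gaussian vector.*

*Proof.* Let $Q(z)=(b+cz^\beta)/a$. Differentiating (2.3) gives $\mathbf Ee^{-zX_0}/\mathbf E(X_0e^{-zX_0})=Q(z)$. Conditioning on $X_0$ and using (2.1), we also get
$$\frac{\mathbf Ee^{-X_1}}{\mathbf E(X_0e^{-X_1})}=Q(v_1(1)).$$
Thus $Q_\lambda\to Q(\lambda)$ and $Q_*\to Q(v_1(1))$ almost surely.

Inserting these limits in (1.3) gives $\alpha$, $c/a$ and $b/a$ in place of $\tilde\alpha_n$, $B_n$ and $A_n$. Furthermore,
$$1-\frac{b/a}{Q(z)}=\frac{c/b}{z^{-\beta}+c/b},\qquad v_1(1)^{-\beta}+\frac cb=e^{\beta b}\Big(1+\frac cb\Big).$$
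So (1.4) returns $(b,a,\sigma)$. Hence $\tilde\theta_n$ is a function of the seven sample means occurring in $Q_1,Q_2,Q_4,Q_*$. This function is smooth near the vector of their expectations and takes the value $\theta_0$ there. Strong consistency follows.

Six of the seven summands are bounded. The remaining one satisfies
$$\mathbf E(X_0e^{-X_1})^3\le\mathbf E(X_0^3e^{-v_1(3)X_0})<\infty .$$
A stationary sequence with finite third moments and geometric strong mixing obeys the central limit theorem (Ibragimov, 1962). Lemma 2.4 and the delta method complete the proof. ∎

**Theorem 5.2.** *Let $K\subset\Theta$ be compact with $\theta_0$ in its interior. Then $\theta_n^K$ is strongly consistent. For both $U_n=\theta_n^*$ and $U_n=\theta_n^K$,*
$$\sqrt n(U_n-\theta_0)=I^{-1}\Delta_n+o_P(1)\xrightarrow{d}\mathcal N(0,I^{-1}), \tag{5.1}$$
*and $n^{-1}J_n(U_n)\to I$ in probability.*

*Proof.* Let $\bar\theta_n$ be any random sequence with $\bar\theta_n-\theta_0=O_P(n^{-1/2})$. By Lemma 3.3,
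$$n^{-1/2}\nabla\ell_n(\bar\theta_n)=\Delta_n-I\sqrt n(\bar\theta_n-\theta_0)+o_P(1),\qquad n^{-1}J_n(\bar\theta_n)=I+o_P(1). \tag{5.2}$$
By Theorem 5.1 we may take $\bar\theta_n=\tilde\theta_n$. Substituting in (1.5) proves (5.1) for $\theta_n^*$.

Now let $\theta\in K\setminus\{\theta_0\}$. By Lemma 3.1, Proposition 3.2 and dominated convergence, $\theta$ has a neighborhood $O$ in $K$ with $\mathbf E\sup_O\sqrt{R_1}<1$. By (3.4) and Lemma 2.4, almost surely,
$$\limsup_{n\to\infty}n^{-1}\sup_O\big(\ell_n-\ell_n(\theta_0)\big)\le2\Big(\mathbf E\sup_O\sqrt{R_1}-1\Big)<0 .$$
Finitely many such neighborhoods cover the part of $K$ outside any open ball around $\theta_0$. Hence $\theta_n^K\to\theta_0$ almost surely.

Since $\ell_n(\theta_n^K)\ge\ell_n(\theta_0)$, Lemma 3.4 gives $\sqrt n|\theta_n^K-\theta_0|\le|\Delta_n|/\iota$ for all large $n$. Also $\theta_n^K$ is eventually interior to $K$, so that $\nabla\ell_n(\theta_n^K)=0$. Taking $\bar\theta_n=\theta_n^K$ in (5.2) proves (5.1) for the MLE. The last assertion is the second relation in (5.2). ∎

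In particular, $n(U_n-\theta_0)^\top[n^{-1}J_n(U_n)](U_n-\theta_0)$ is asymptotically chi-squared with four degrees of freedom. This gives confidence regions that involve no unknown parameter.

**Theorem 5.3.** *Suppose that the law of $X_0$ does not depend on $\theta$. Let $L\ge0$ be a bounded, continuous, even function on $\mathbb R^4$ with convex sublevel sets, and let $\mathcal Z\sim\mathcal N(0,I^{-1})$. Every sequence of estimators $U_n$ based on $X_0,\dots,X_n$ satisfies*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H}\mathbf E_{\theta_0+h/\sqrt n}\,L\big(\sqrt n(U_n-\theta_0)-h\big)\ge\mathbf EL(\mathcal Z). \tag{5.3}$$
*Equality holds for the two estimators of Theorem 5.2. If $\sigma$ and $\alpha$ are known, the corresponding lower bound holds for estimators of $(a,b)$, with $I$ replaced by its upper left $2\times2$ block. Thus, even in that case, the rate $\sqrt n$ is optimal for the drift.*

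*Proof.* The Hájek–Le Cam minimax theorem asserts (5.3) for any locally asymptotically normal sequence of experiments with nonsingular information; see van der Vaart and Wellner (1996, Theorem 3.11.5). Its hypothesis is verified by Theorem 3.5. Restricting $h$ to $\mathbb R^2\times\{0\}$ in that theorem gives the assertion about $(a,b)$.

Let $U_n$ satisfy (5.1), and let $h_n\to h$. By Theorem 3.5 and Le Cam's third lemma, $\sqrt n(U_n-\theta_0)-h_n$ converges in distribution to $\mathcal Z$ under $\theta_0+h_n/\sqrt n$. By compactness of the ball, the supremum in (5.3) converges to $\mathbf EL(\mathcal Z)$ for every $H$. ∎

**Theorem 5.4.** *For every $1<\alpha<2$, the CLSEs satisfy*
$$n^{(\alpha-1)/\alpha^2}(\hat b_n-b,\ \hat a_n-a)\xrightarrow{d}-e^b\,\frac{T^{1/\alpha}V}{S}\,\Big(1,\frac ab\Big),$$
*where $(S,T)$ is given by (4.3) and is independent of $V$. Moreover,*
$$\frac{\sum X_{k-1}^2}{\big(\sum X_{k-1}^{\alpha+1}\big)^{1/\alpha}}\,(\hat b_n-b)\xrightarrow{d}-e^bV .$$

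*Proof.* By Lemma 2.4, the conclusions of Theorem 4.2 hold for any initial law. Let $\bar X=n^{-1}\sum X_{k-1}$ and $\bar\varepsilon=n^{-1}\sum\varepsilon_k$. The normal equations give
$$\hat\gamma_n-\gamma=\frac{\sum X_{k-1}\varepsilon_k-n\bar X\bar\varepsilon}{\sum X_{k-1}^2-n\bar X^2},\qquad\hat\rho_n-\rho=\bar\varepsilon-\bar X(\hat\gamma_n-\gamma).$$
Put $d_n=a_n^2/c_n=n^{(\alpha-1)/\alpha^2}$. We have $\bar X\to a/b$ and $n=o(a_n^2)$. Taking $r$ close to $\alpha$ in Theorem 4.2 shows that $n\bar\varepsilon=o_P(c_n)$ and $d_n\bar\varepsilon=o_P(1)$.

Therefore $d_n(\hat\gamma_n-\gamma)$ converges in distribution to $T^{1/\alpha}V/S$, jointly with the three sums in Theorem 4.2. In addition,
$$\frac{\hat a_n}{\hat b_n}-\frac ab=\frac{\hat\rho_n-\rho+(a/b)(\hat\gamma_n-\gamma)}{1-\hat\gamma_n}=o_P(d_n^{-1}).$$
Since $\hat b_n-b=-e^b(\hat\gamma_n-\gamma)(1+o_P(1))$, both assertions follow from the continuous mapping theorem. ∎

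## References

Barczy, M., Basrak, B., Kevei, P., Pap, G. and Planinić, H. (2021). Statistical inference of subcritical strongly stationary Galton–Watson processes with regularly varying immigration. *Stochastic Process. Appl.* 132; arXiv:1910.01420.

Barczy, M., Ben Alaya, M., Kebaier, A. and Pap, G. (2019). Asymptotic properties of maximum likelihood estimator for the growth rate of a stable CIR process based on continuous time observations. *Statistics* 53; arXiv:1711.02140.

Bayraktar, E. and Clément, E. (2025). Estimation of a pure-jump stable Cox–Ingersoll–Ross process. *Bernoulli* 31, 484–508.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 788–792.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Fisher information and convergence to stable laws. *Bernoulli* 20; arXiv:1205.3637.

Chazal, M., Loeffen, R. and Patie, P. (2018). Smoothness of continuous state branching with immigration semigroups. *J. Math. Anal. Appl.* 459; arXiv:1806.00507.

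Cox, J. C., Ingersoll, J. E. and Ross, S. A. (1985). A theory of the term structure of interest rates. *Econometrica* 53, 385–407.

Fu, Z. and Li, Z. (2010). Stochastic equations of non-negative processes with jumps. *Stochastic Process. Appl.* 120, 306–330.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.

Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable Cox–Ingersoll–Ross model. *Stochastic Process. Appl.* 125, 3196–3233; arXiv:1301.3243.

Overbeck, L. and Rydén, T. (1997). Estimation in the Cox–Ingersoll–Ross model. *Econometric Theory* 13, 430–461.

*Parameter estimation for partially observed stable continuous-state branching processes* (2025). Preprint, arXiv:2512.13841.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

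Sharpe, M. (1969). Zeroes of infinitely divisible densities. *Ann. Math. Statist.* 40, 1503–1505.

Singleton, K. J. (2001). Estimation of affine asset pricing models using the empirical characteristic function. *J. Econometrics* 102, 111–141.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

Yang, X. (2017). Maximum likelihood type estimation for discretely observed CIR model with small $\alpha$-stable noises. *Statist. Probab. Lett.* 120; arXiv:1605.01190.
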